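\documentclass[a4paper,12pt]{amsart}

\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathsf P}
\newcommand{\E}{\mathsf E\,}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^\mathsf{T}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\title[Halfspace depth of independent copies]{Halfspace depth of independent copies characterizes distributions with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that a distribution with finite variance is determined by the halfspace depths of its product powers, and that in dimension two or more no lower moment suffices. If one independent uniform coordinate is appended instead, the critical moment is the first.
\end{abstract}

\maketitle

Let $X$ be a random vector in $\R^d$ with distribution $P$. The halfspace depth \citep{Tukey1975} assigns to $x\in\R^d$ the number
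\[ D(x;P)=\inf_{u\in\R^d\setminus\{0\}}\PP\left(u\tr X\ge u\tr x\right). \]
We write $P\simeq Q$ if $P$ and $Q$ have the same depth at every point.

The relation $P\simeq Q$ forces $P=Q$ for distributions with finite support \citep{Struyf1999,Laketa2021}, with smooth depth contours \citep{Kong2010}, or with floating bodies at all levels \citep{NSW2019}. In general it does not. \citet{Nagy2021} found two different stable distributions with $P\simeq Q$, and further examples, built from the Cauchy law, are discussed by \citet{Nagy2020} and \citet{Laketa2022}.

The pair of \citet{Nagy2021} has a much stronger property, which we verify in the proof of Theorem~\ref{T3}: it satisfies $P\otimes R\simeq Q\otimes R$ for every distribution $R$. Replacing one factor at a time, we get $P^{\otimes n}\simeq Q^{\otimes n}$ for all $n$, where $P^{\otimes n}$ is the joint law in $\R^{nd}$ of $n$ independent copies of $X$. Thus the depth cannot separate even the laws of whole random samples from $P$ and $Q$. For which distributions can that happen? The question does not seem to have been raised. Depths of product measures have been studied in connection with degeneracy in infinite dimension \citep{Dutta2011,Kuelbs2013} and with the Cram\'er transform \citep{Pafis2026}, which is informative only when exponential moments exist.

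We determine the moment condition that rules the phenomenon out. The stable examples need an infinite mean, so one might expect the first moment to be critical. In fact the critical moment is the second, in every dimension $d\ge2$ (Theorems~\ref{T1} and~\ref{T2}). The first moment becomes critical if the appended factor may be chosen freely, and then a single uniform variable is enough (Theorem~\ref{T3}). The positive results need no smoothness, symmetry or shape assumption on $P$, and no assumption at all on $Q$.

Throughout, $\norm{\cdot}$ is the Euclidean norm, and $N$ is a standard normal variable independent of everything else, with distribution function $\Phi$ and density $\varphi$. We shall use twice that, for probability measures on $\R^k$,
\begin{equation}\label{comp}
\nu_1\simeq\nu_2\quad\text{implies}\quad \nu_2(H)\le(k+1)\,\nu_1(H)\ \text{ for all closed halfspaces }H.
\end{equation}
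Indeed, if $\nu_2(H)>0$, the centerpoint theorem \citep{Rado1946} gives a point $z$ of depth at least $1/(k+1)$ with respect to $\nu_2(\,\cdot\mid H)$. Necessarily $z\in H$, so $\nu_1(H)\ge D(z;\nu_1)=D(z;\nu_2)\ge\nu_2(H)/(k+1)$. If $P\otimes R\simeq Q\otimes R'$, then \eqref{comp}, used in both directions, shows that $P$ and $Q$ have finite moments of the same orders, and that their supports have the same closed convex hull. Passing to its affine hull, we may then assume that neither $P$ nor $Q$ is concentrated on a hyperplane.

\begin{theorem}\label{T1}
Let $P\ne Q$ be probability distributions in $\R^d$, and let $P$ have a finite second moment. Then $P^{\otimes n}$ and $Q^{\otimes n}$ have different depth functions for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Suppose that $P^{\otimes(n+1)}\simeq Q^{\otimes(n+1)}$ for infinitely many $n$; limits will be taken along these $n$. We show that $P=Q$. The idea is to find points at which an asymptotically optimal halfspace uses $n$ of the copies only as Gaussian noise, and views the remaining copy in a prescribed direction.

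By the remarks above, both distributions have finite nonsingular covariance matrices. By affine invariance we may assume that $P$ has mean zero and identity covariance. Let $X,X_0,X_1,\dots$ be independent with law $P$. A \emph{weighted sum} is a finite sum $S=\sum_i u_i\tr X_i$; its variance is $\sigma^2=\sum_i\norm{u_i}^2$.

\smallskip\noindent\emph{Step 1: weighted sums.}
The Marcinkiewicz--Zygmund and Jensen inequalities give, with an absolute constant $a_0>0$,
\[ \E|S|\ge a_0\,\E\Big(\sum_i(u_i\tr X_i)^2\Big)^{1/2}\ge a_0\Big(\sum_i(\E|u_i\tr X_i|)^2\Big)^{1/2}\ge a_0\,\sigma\min_{\norm{e}=1}\E|e\tr X|, \]
and the minimum is positive. By the Cauchy--Schwarz inequality, $\E|S|/2=\E S_+\le\kappa\sigma+\sigma\,\PP(S\ge\kappa\sigma)^{1/2}$ for every $\kappa>0$. Hence, for a small enough $\kappa\in(0,1)$, all weighted sums satisfy
\begin{equation}\label{PZ}
\PP(S\ge\kappa\sigma)\ge\kappa .
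\end{equation}
Fix $s_0\ge4/\kappa^3$ so large that
\begin{equation}\label{s0}
\kappa\,\Phi(\kappa/2-s)\ge2\,\Phi(-s)\quad\text{for all }s\ge s_0 .
\end{equation}
We claim that all weighted sums satisfy
\begin{equation}\label{gain}
\E\Phi(S-s)-\Phi(-s)\ge
\begin{cases}
\Phi(-s)\min\{\sigma^2,1\}&\text{for }s\ge s_0,\\
-\min\{\sigma^2,1\}&\text{for all }s\in\R.
\end{cases}
\end{equation}
The second bound holds because $\E S=0$, $|\Phi''|\le1$ and $0\le\Phi\le1$. For $\sigma\ge1$ the first follows from \eqref{PZ} and \eqref{s0}. For $\sigma<1$ put $\chi(t)=\Phi(t-s)-\Phi(-s)-\varphi(s)t$. This function is convex on $(-\infty,s]$, with $\chi(0)=\chi'(0)=0$. Moreover, $\chi''\ge s\varphi(s)$ on $[0,1]$, and $\chi'\ge-\varphi(s)$ everywhere. Therefore
\[ \chi(t)\ge\tfrac12\,s\varphi(s)\kappa^2\sigma^2\,\mathbf 1\{t\ge\kappa\sigma\}-\varphi(s)\,t^2/s\quad\text{for all }t\in\R . \]
By \eqref{PZ}, $\E\chi(S)\ge\varphi(s)\sigma^2(\kappa^3s/2-1/s)\ge\varphi(s)\sigma^2\ge\Phi(-s)\sigma^2$, which proves \eqref{gain}.

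\smallskip\noindent\emph{Step 2: a minimization problem.}
Let $G_P(u,c)=\E\Phi(u\tr X-c)$. For $u\in\R^d$ and $c\in I=[s_0+2,s_0+3]$ define
\[ x=\frac{\E[X\varphi(u\tr X-c)]}{\E\varphi(u\tr X-c)},\qquad s=c-u\tr x . \]
As $u\to0$ we have $x\to0$ and $s\to c$, uniformly in $c\in I$. We show that for all $u$ in a neighbourhood of the origin and all $c\in I$,
\begin{equation}\label{min}
\E\Phi\left(w\tr(X-x)+S-s\right)\ge G_P(u,c)
\end{equation}
for every $w\in\R^d$ and every weighted sum $S$.

Put $b=\Phi(-s_0-5)$ and $f(w)=\E\Phi(w\tr(X-x)-s)$. Since $X$ has a finite second moment, the Hessian of $f$ is continuous in $(w,x,s)$. At $w=x=0$ it is $s\varphi(s)$ times the identity. We can thus choose $\delta\in(0,1)$ such that, whenever $\norm{x}\le\delta$ and $s\in[s_0+1,s_0+4]$, the function $f$ is convex on the ball $\norm{w}\le\delta$, and $\PP(|w\tr(X-x)|>1)\le b/2$ on that ball. Take $u$ so small that $\norm{u}<\delta$, $\norm{x}\le\min\{b\delta^2,\kappa/2\}$ and $|s-c|\le1$. The definition of $x$ says that $\nabla f(u)=0$, so
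\begin{equation}\label{loc}
f(w)\ge f(u)=G_P(u,c)\ \text{ for }\norm{w}\le\delta;\quad\text{in particular, }\ \Phi(-s)\ge G_P(u,c).
\end{equation}

If $\norm{w}\le\delta$, condition on $X$ and apply \eqref{gain} with $s-w\tr(X-x)$ in place of $s$. That number lies in $[s_0,s_0+5]$ with probability at least $1-b/2$. The left side of \eqref{min} is therefore at least
\[ f(w)+\big(b(1-b/2)-b/2\big)\min\{\sigma^2,1\}\ge f(w). \]
If $\norm{w}>\delta$, then $w\tr X+S$ is distributed as a weighted sum with standard deviation $\sigma'\ge\norm{w}>\delta$. For $\sigma'\le1$, the left side of \eqref{min} is at least $\Phi(-s)+b\delta^2-\norm{x}\ge\Phi(-s)$, by \eqref{gain} and $|\Phi'|\le1$. For $\sigma'>1$, it is at least $\kappa\,\Phi(\kappa/2-s)\ge\Phi(-s)$, by \eqref{PZ} and \eqref{s0}. In each case \eqref{min} follows from \eqref{loc}.

\smallskip\noindent\emph{Step 3: a lower bound for the depth.}
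Let $u,c,x,s$ be as in \eqref{min}, let $e$ be a unit vector, and put $z_n=(x,se/\sqrt n,\dots,se/\sqrt n)\in(\R^d)^{n+1}$. We claim that
\begin{equation}\label{liminf}
\liminf_{n\to\infty}D\big(z_n;P^{\otimes(n+1)}\big)\ge G_P(u,c).
\end{equation}
For each $n$ take any halfspace with $z_n$ on its boundary, and let $(u_0,\dots,u_n)$ be its inner unit normal. We make the usual division into large and small coefficients. Write $\sum_{i=1}^nu_i\tr X_i=S_n+T_n$, where $S_n$ collects the terms with $\norm{u_i}>n^{-1/4}$, and let $\tau_n^2$ be the variance of $T_n$. The sum $S_n$ has at most $\sqrt n$ terms, so $n^{-1/2}\sum_{i=1}^n\norm{u_i}\le n^{-1/4}+\tau_n$. Hence the halfspace has probability at least
\[ p_n=\PP\left(u_0\tr(X_0-x)+S_n+T_n\ge s\tau_n+sn^{-1/4}\right). \]
It is enough to consider subsequences along which $\tau_n$ converges. If the limit is zero, then $\norm{x}\le\kappa/2$ and \eqref{PZ} give $p_n\ge\kappa$ for large $n$, and $\kappa\ge G_P(u,c)$ by \eqref{s0} and \eqref{loc}. If the limit is positive, Lindeberg's theorem shows that the distribution function of $T_n/\tau_n$ tends uniformly to $\Phi$. Conditioning on $X_0$ and $S_n$, and using \eqref{min}, we get
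\[ p_n=\E\Phi\left(\frac{u_0\tr(X_0-x)+S_n}{\tau_n}-s\right)+o(1)\ge G_P(u,c)+o(1). \]
This proves \eqref{liminf}.

\smallskip\noindent\emph{Step 4: identification.}
Let $Y_0,Y_1,\dots$ be independent with law $Q$. As the depths agree, \eqref{liminf} implies that for every $v\ne0$
\begin{equation}\label{Q}
\liminf_{n\to\infty}\PP\Big(u\tr Y_0+n^{-1/2}\sum_{i=1}^nv\tr Y_i\ge u\tr x+s\,v\tr e\Big)\ge G_P(u,c)>0 .
\end{equation}
First take $u=0$, so that $x=0$ and $s=c$. If $\E Y_0\ne0$, the choice $v=-\E Y_0$ contradicts the law of large numbers. Hence $\E Y_0=0$. For $v=e$ the central limit theorem gives $\Phi\big(-c/\sqrt{e\tr\Sigma e}\big)\ge\Phi(-c)$, where $\Sigma$ is the covariance matrix of $Q$. Since $e$ is arbitrary, the covariance matrix of $Q$ dominates that of $P$. The roles of $P$ and $Q$ can be exchanged, so the two matrices are equal.

Both distributions are now standardized, and we may use the same $\kappa$ and $s_0$ for both. With $v=e$, \eqref{Q} reads $G_Q(u,c)\ge G_P(u,c)$. By symmetry, $G_P(u,c)=G_Q(u,c)$ for all small $u$ and all $c\in I$. Both sides are analytic in $c$, because $\Phi$ is entire and bounded on horizontal strips. So they agree for all $c\in\R$, which means that $u\tr X_0+N$ and $u\tr Y_0+N$ have the same law. Dividing by the characteristic function of $N$, we see that the characteristic functions of $P$ and $Q$ agree on the line spanned by $u$. These lines cover $\R^d$, and $P=Q$.
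\end{proof}

Our second result shows that the exponent two cannot be lowered. It also covers the convolution powers $P^{*n}$, and hence the laws of the sample means.

\begin{theorem}\label{T2}
For all $d\ge2$ and $0<p<2$ there are distributions $P\ne Q$ in $\R^d$ with finite moments of order $p$ such that $P^{\otimes n}\simeq Q^{\otimes n}$ and $P^{*n}\simeq Q^{*n}$ for every $n\ge1$.
\end{theorem}

\begin{proof}
As in \citet{Nagy2021}, the two distributions will differ only in directions that no minimizing halfspace uses. There, such directions come from the non-convex unit ball of a stable law of index less than one. For an index above one that ball is convex. We shall instead create an unused cone of directions by adding rare jumps of lacunary sizes to a stable vector.

\smallskip\noindent\emph{Step 1: the distribution $P$.}
Fix $\max\{p,1\}<\alpha<\beta<2$. The letter $C$ denotes constants that depend only on $\alpha$, and $e_1,e_2$ are the first two coordinate vectors. Summing two geometric series, we have
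\begin{equation}\label{dyadic}
\sum_{a\in\{2,4,8,\dots\}}a^{-\alpha}\min\{a^2y^2,1\}\le C|y|^\alpha\quad\text{for }y\in\R .
\end{equation}
Let $m\ge1$ and $K\ge2$ be integers, to be chosen in this order. Partition $\{2,4,8,\dots\}$ into the sets $A_l=\{2^{l+km}:k=0,1,\dots\}$, $l=1,\dots,m$. Define a random vector $\xi$ by
\[ \PP\big(\xi=a(e_1+K^le_2)\big)=\PP\big(\xi=a(e_1-K^le_2)\big)=K^{-\beta l}a^{-\alpha}\quad\text{for }a\in A_l,\ 1\le l\le m, \]
with the remaining mass at the origin. By \eqref{dyadic} and $\beta>\alpha$, for all large $K$ this defines a probability distribution, and
\begin{equation}\label{xi}
\E\min\{(t\tr\xi)^2,1\}\le\norm{t}^\alpha\quad\text{for all }t\in\R^d .
\end{equation}
Let $Z$ be independent of $\xi$, with characteristic function $\exp(-\norm{t}^\alpha)$, and let $P$ be the law of $X=Z+N\xi$. It is symmetric and absolutely continuous, and has a finite moment of order $p<\alpha$.

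Let $V$ be the positive stable variable with $\E e^{-yV}=\exp(-(2y)^{\alpha/2})$ for $y\ge0$. Then $\sqrt V N$ has characteristic function $\exp(-|y|^\alpha)$. All negative moments of $V$ are finite, and
\begin{equation}\label{V}
\E\min\{yV,1\}\le2\,\E(1-e^{-yV})\le4y^{\alpha/2}\quad\text{for }y\ge0.
\end{equation}
Given $c>0$, consider the increasing function $F(w)=\Phi(-c/\sqrt w)$. With independent copies $X_i$ of $X$, and with $V,\xi_1,\xi_2,\dots$ independent, we have
\begin{equation}\label{T}
\begin{aligned}
T(u_1,\dots,u_n)&:=\PP\Big(\sum_iu_i\tr X_i\ge c\Big)\\
&\phantom{:}=\E F\bigg(\Big(\sum_i\norm{u_i}^\alpha\Big)^{2/\alpha}V+\sum_i(u_i\tr\xi_i)^2\bigg).
\end{aligned}
\end{equation}
In the next two steps we prove the following.

\smallskip\noindent\textbf{Claim.} \emph{One can choose $m$, $K$ and $\eta>0$ so that the open cone $\mathcal C=\{t\in\R^d:\norm{t-t_1e_1}<\eta|t_1|\}$ has this property. For every $c>0$ and every $t\in\mathcal C$ with $\norm{t}\le1$ there is $h>0$ such that both vectors $t_\pm=t\pm he_2$ satisfy $\norm{t}\le\norm{t_\pm}\le2\norm{t}$, and}
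\[ T(t_\pm,u_2,\dots,u_n)<T(t,u_2,\dots,u_n) \]
\emph{for all $n\ge1$ and all $u_2,\dots,u_n$ with $1\le\norm{t}^\alpha+\sum_{i\ge2}\norm{u_i}^\alpha\le4$.}

\smallskip\noindent\emph{Step 2: the effect of one jump.}
Take $c,t,u_2,\dots,u_n$ as in the Claim. Put $\rho=1+c$, $\mu=c\rho^{-1-\alpha}$, and
\[ W=\Big(\norm{t}^\alpha+\sum_{i\ge2}\norm{u_i}^\alpha\Big)^{2/\alpha}V+\sum_{i\ge2}(u_i\tr\xi_i)^2,\qquad g(y)=\E F(W+y^2)-\E F(W). \]
The function $z\mapsto\Phi(-1/\norm{z})$ extends smoothly to all of $\R^2$, and its second derivatives are bounded by $C(1+\norm{z})^{-3}$. Evaluating it at $z=(\sqrt W,y)/c$ and using $W\ge V$, we get
\[ |g''(y)|\le Cc\,\E\big(c+\sqrt{V+y^2}\big)^{-3}\le Cc\,(\rho+|y|)^{-3}. \]
As $g$ is even and bounded, $g'$ vanishes at zero and at infinity. Hence $|g'(y)|\le Cc\min\{|y|\rho^{-3},y^{-2}\}$. Integrating once more, we arrive at
\begin{equation}\label{g}
|y^kg^{(k)}(y)|\le C\,\frac c\rho\,\min\{y^2/\rho^2,1\}\quad\text{for }k=0,1,2 .
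\end{equation}
Note that \eqref{g} uses no property of $W$ other than $W\ge V$.

By \eqref{xi} and \eqref{V}, $\PP(W\ge40^2)\le\E\min\{W/40^2,1\}\le20\cdot40^{-\alpha}\le1/2$. Therefore
\[ M:=\sup g=\E\Phi(c/\sqrt W)-\tfrac12\ge\tfrac12\left(\Phi(c/40)-\tfrac12\right)\ge\frac{4c}{L\rho} \]
for an absolute constant $L\ge2$. Also $M-g(y)\le\Phi(c/y)-1/2\le c/y$ for $y>0$. For $y\ge L\rho$ this gives $g(y)\ge3M/4$, so that
\begin{equation}\label{concave}
g(2y)-2g(y)\le-\frac M2\le-\frac{2c}{L\rho}\quad\text{for }y\ge L\rho .
\end{equation}

Let $t'\in\R^d$ satisfy $\Delta=\norm{t'}^\alpha-\norm{t}^\alpha\ge0$. By \eqref{T} and the stability of $V$,
\[ T(t',u_2,\dots,u_n)=\E F\big(W+(\xi_1\tr t')^2+\Delta^{2/\alpha}V'\big), \]
where $V'$ is an independent copy of $V$. By \eqref{g} with $W+(\xi_1\tr t')^2$ in place of $W$, and by \eqref{V}, deleting the term with $V'$ lowers this expectation by at most $C_0\mu\Delta$, where $C_0$ depends only on $\alpha$. Consequently,
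\begin{equation}\label{Lambda}
T(t',u_2,\dots,u_n)-T(t,u_2,\dots,u_n)\le\Lambda(t')-\Lambda(t),
\end{equation}
where $\Lambda(v)=\E g(v\tr\xi)+C_0\mu\norm{v}^\alpha$.

\smallskip\noindent\emph{Step 3: proof of the Claim.}
Put $\gamma_l(y)=\sum_{a\in A_l}a^{-\alpha}g(ay)$, so that $\gamma_l(0)=0$ and
\[ \Lambda(v)=\sum_{l=1}^mK^{-\beta l}\left(\gamma_l(v_1+K^lv_2)+\gamma_l(v_1-K^lv_2)\right)+C_0\mu\norm{v}^\alpha . \]
From \eqref{dyadic} and \eqref{g},
\begin{equation}\label{gamma}
|\gamma_l^{(k)}(y)|\le C\mu|y|^{\alpha-k}\quad\text{for }y\ne0,\ k=0,1,2 .
\end{equation}
By symmetry we may assume that $r=t_1\in(0,1]$. Let $a_*$ be the least power of two with $a_*r\ge L\rho$. Then $2\le a_*<2L\rho/r$, and $a_*\in A_j$ for exactly one $j$. Set $h=rK^{-j}$. This number does not depend on $n$ or on $u_2,\dots,u_n$.

Consider the series $\gamma_j(2r)-2\gamma_j(r)=\sum_{a\in A_j}a^{-\alpha}(g(2ar)-2g(ar))$. By \eqref{concave}, the terms with $a>a_*$ are negative, and the term with $a=a_*$ is at most $-2b\mu r^\alpha$, where $b=(2L)^{-\alpha}/L$. The other terms have $a\le2^{-m}a_*$. By \eqref{g} their sum is at most
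\[ Cc\rho^{-3}r^2(2^{-m}a_*)^{2-\alpha}\le C\,2^{-m(2-\alpha)}\mu r^\alpha . \]
We can therefore fix $m$, depending only on $\alpha$, such that
\begin{equation}\label{j}
\gamma_j(2r)-2\gamma_j(r)\le-b\mu r^\alpha .
\end{equation}

For either sign, $\Lambda(re_1\pm he_2)-\Lambda(re_1)$ is at most
\[ \sum_{l=1}^mK^{-\beta l}\left[\gamma_l(r+rK^{l-j})+\gamma_l(r-rK^{l-j})-2\gamma_l(r)\right]+C_0\mu r^\alpha K^{-2j}. \]
For $l=j$ the bracket is the left side of \eqref{j}. For $l<j$ it is at most $C\mu r^\alpha K^{2(l-j)}$, by \eqref{gamma} with $k=2$. For $l>j$ it is at most $C\mu r^\alpha K^{\alpha(l-j)}$, by \eqref{gamma} with $k=0$. Hence
\[ \Lambda(re_1\pm he_2)-\Lambda(re_1)\le\mu r^\alpha K^{-\beta j}\Big(-b+C\sum_{k\ge1}\big(K^{-(2-\beta)k}+K^{-(\beta-\alpha)k}\big)\Big). \]
Since $\alpha<\beta<2$, we can fix $K$, depending only on $\alpha$ and $\beta$ and large enough for Step~1, such that the right side is at most $-\frac12b\mu r^\alpha K^{-\beta m}$.

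By \eqref{gamma} with $k=1$, the function $\Lambda$ is Lipschitz on the ball $\norm{v}\le2r$ with constant $C_1\mu r^{\alpha-1}$, where $C_1$ depends only on $\alpha,\beta,m$ and $K$. Choose $0<\eta\le K^{-m}/2$ with $2C_1\eta<\frac12bK^{-\beta m}$. Since $\norm{t-re_1}<\eta r$, we obtain $\Lambda(t_\pm)<\Lambda(t)$. Moreover, $2|t_2|\le h\le r/2$, so $\norm{t}\le\norm{t_\pm}\le2\norm{t}$. The Claim now follows from \eqref{Lambda}.

\smallskip\noindent\emph{Step 4: the distribution $Q$.}
Let $\theta\not\equiv0$ be an even, nonnegative, smooth function with compact support in $\mathcal C$, and put $\omega(t)=\int_0^\infty\theta(yt)\,y^{-1-\alpha}\,dy$. Then $\omega\ge0$, $\omega\not\equiv0$, and $\omega=0$ outside $\mathcal C$. As $\theta(0)=0$, Fourier inversion gives $\theta(t)=\int_{\R^d}(1-\cos t\tr z)\,q(z)\,dz$ for a real Schwartz function $q$. By Fubini's theorem and polar coordinates,
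\[ \omega(t)=\int_{\mathbb S^{d-1}}|t\tr z|^\alpha q_0(z)\,dz \]
with a bounded even function $q_0$. The function $\norm{t}^\alpha$ has the same form, with a positive constant in place of $q_0$. For a small $\varepsilon>0$, therefore, $\norm{t}^\alpha+\varepsilon\omega(t)$ is the integral of $|t\tr z|^\alpha$ against a finite positive symmetric measure on the sphere. It follows that $\exp(-\norm{t}^\alpha-\varepsilon\omega(t))$ is the characteristic function of a symmetric $\alpha$-stable vector $Z'$ \citep[Theorem~2.4.3]{ST1994}.

Take $Z'$ independent of $\xi$, and let $Q$ be the law of $Z'+N\xi$. It is symmetric and absolutely continuous, with a finite moment of order $p$. The characteristic function of $N\xi$ is positive, so $Q\ne P$. Formula \eqref{T} holds for $Q$ with each $\norm{u_i}^\alpha$ replaced by $\norm{u_i}^\alpha+\varepsilon\omega(u_i)$. Thus, for any $c>0$ and any halfspace $H=\{(y_1,\dots,y_n):\sum_iu_i\tr y_i\ge c\}$,
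\begin{equation}\label{dom}
Q^{\otimes n}(H)\ge P^{\otimes n}(H),\quad\text{with equality if no $u_i$ lies in }\mathcal C .
\end{equation}

\smallskip\noindent\emph{Step 5: equality of the depths.}
All the depths in question equal $1/2$ at the origin. Let $x=(x_1,\dots,x_n)\ne0$. Under both product measures, a halfspace $H$ of the above form has mass less than $1/2$ if $c>0$, and at least $1/2$ if $c\le0$. So only normals with $c=\sum_iu_i\tr x_i>0$ matter for the depth of $x$, and \eqref{dom} gives $D(x;Q^{\otimes n})\ge D(x;P^{\otimes n})$.

By absolute continuity, $D(x;P^{\otimes n})$ is attained at some normal with $\sum_i\norm{u_i}^\alpha=1$. Suppose that one of its blocks, say $u_1$, lies in $\mathcal C$. Replace $u_1$ by $u_1\pm he_2$ as in the Claim, with the sign chosen so that $\pm e_2\tr x_1\ge0$. The threshold $\sum_iu_i\tr x_i$ does not decrease, while the probability of reaching the old threshold strictly decreases. This contradicts minimality. So no block lies in $\mathcal C$, and \eqref{dom} gives $D(x;Q^{\otimes n})\le D(x;P^{\otimes n})$.

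For the convolution powers at $x\in\R^d\setminus\{0\}$, the same argument applies with $u_1=\dots=u_n=t$, $n\norm{t}^\alpha=1$ and $c=t\tr x>0$. If a minimizing $t$ lies in $\mathcal C$, choose the sign with $t_\pm\tr x\ge c$, and replace the $n$ blocks by $t_\pm$ one after another. The sum $\sum_i\norm{u_i}^\alpha$ stays in $[1,4]$, so by the Claim each replacement strictly decreases $T$. This is again a contradiction, and \eqref{dom} gives $P^{*n}\simeq Q^{*n}$.
\end{proof}

For $p\ge1$, the distributions just constructed can still be separated by appending a different factor. To state this, recall that the lift zonoid of a distribution $P$ with finite mean is the compact convex set
\[ \mathcal Z(P)=\left\{\big(\E g(X),\E[g(X)X]\big):g\colon\R^d\to[0,1]\text{ measurable}\right\}\subset\R^{d+1}. \]
It determines $P$ among distributions with finite mean \citep{KM1998}. The zonoid depth of \citet{KM1997} is $ZD(x;P)=\max\{a:(a,ax)\in\mathcal Z(P)\}$. It turns out to be a boundary derivative of a halfspace depth.

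\begin{theorem}\label{T3}
Let $\lambda$ be the uniform distribution on $[0,1]$, and let $P$ be a distribution in $\R^d$ with finite mean. For every interior point $x$ of the convex hull of the support of $P$,
\begin{equation}\label{zonoid}
\lim_{\varepsilon\downarrow0}\frac{D\big((x,\varepsilon);P\otimes\lambda\big)}{\varepsilon}=ZD(x;P).
\end{equation}
Any distribution $Q$ with $P\otimes\lambda\simeq Q\otimes\lambda$ equals $P$. In contrast, for all $d\ge2$ and $0<p<1$ there are $P\ne Q$ in $\R^d$ with finite moments of order $p$ such that $P\otimes R\simeq Q\otimes R$ for every distribution $R$ in any Euclidean space.
\end{theorem}

\begin{proof}
By compactness of the sphere there is $\delta\in(0,1)$ with $\PP(e\tr(X-x)>\delta)>\delta$ for all unit vectors $e$. Let $0<\varepsilon<\delta/2$, let $U\sim\lambda$ be independent of $X$, and consider the probability $\PP(u\tr(X-x)+v(U-\varepsilon)\ge0)$. For $v\ge0$ it is at least $\delta(1-\varepsilon)>\varepsilon$. For $v<0$ we may rescale so that $v=-1$, and write $u=\varepsilon w$. The probability then equals $\varepsilon f_\varepsilon(w)$, where
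\[ f_\varepsilon(w)=\E\min\left\{\big(1+w\tr(X-x)\big)_+,1/\varepsilon\right\}. \]
We have $f_\varepsilon(0)=1$, and $f_\varepsilon(w)>1$ for $\norm{w}\ge\delta^{-2}$. So the ratio in \eqref{zonoid} is the minimum of $f_\varepsilon$, and it is attained in the ball $\norm{w}\le\delta^{-2}$. As $\varepsilon\downarrow0$, the functions $f_\varepsilon$ increase to
\[ f(w)=\E\big(1+w\tr(X-x)\big)_+=\max_{(a,z)\in\mathcal Z(P)}\big(a+w\tr(z-ax)\big), \]
uniformly on that ball by Dini's theorem. Hence the limit in \eqref{zonoid} is $\inf_wf(w)$. By the minimax theorem the infimum and the maximum can be exchanged, which gives $\inf_wf(w)=ZD(x;P)$. (In dimension one, this duality is the formula for the buffered probability of exceedance in \citet{MU2018}.)

Suppose that $P\otimes\lambda\simeq Q\otimes\lambda$. By \eqref{comp}, $Q$ has a finite mean, and the two supports have the same closed convex hull $B$, which we may assume to have interior points. By \eqref{zonoid}, the zonoid depths of $P$ and $Q$ agree in the interior of $B$. For $0<a\le1$, the set $\{x:(a,ax)\in\mathcal Z(P)\}=\{x:ZD(x;P)\ge a\}$ is a closed convex subset of $B$ that contains the interior point $\E X$ of $B$. It is therefore the closure of its intersection with the interior of $B$. The same holds for $Q$, so $\mathcal Z(P)=\mathcal Z(Q)$, and $P=Q$.

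For the last assertion take $p<\alpha<1$, and write $\norm{t}_q=(\sum_i|t_i|^q)^{1/q}$ and $\norm{t}_\infty=\max_i|t_i|$. Following \citet{Nagy2021}, whose main example has $\alpha=1/2$, let $X\sim P$ and $Y\sim Q$ have characteristic functions $\exp(-\norm{t}_1^\alpha)$ and $\exp(-\norm{t}_\alpha^\alpha)$. Then $u\tr X$ and $u\tr Y$ are distributed as $\norm{u}_1\zeta$ and $\norm{u}_\alpha\zeta$, for the same symmetric $\alpha$-stable variable $\zeta$. For both $q=1$ and $q=\alpha$, the maximum of $u\tr x$ subject to $\norm{u}_q=s$ is $s\norm{x}_\infty$. Thus, with $Z\sim R$ independent of $\zeta$, the depths of $(x,y)$ with respect to $P\otimes R$ and $Q\otimes R$ are both equal to
\[ \inf\left\{\PP\big(s\zeta+v\tr Z\ge s\norm{x}_\infty+v\tr y\big):s\ge0,\ (s,v)\ne0\right\}.\qedhere \]
\end{proof}

An independent coordinate carries no information about $X$, yet it changes which halfspaces attain the depth. Theorems~\ref{T1} and~\ref{T3} show that this is enough to bring every direction into view. In particular, $P\mapsto D(\,\cdot\,;P\otimes\lambda)$ represents all distributions with finite mean injectively by halfspace depth functions, at the price of one extra dimension. Two questions are left open. We do not know whether one fixed number of copies, perhaps $n=2$, works in Theorem~\ref{T1} for all $P$ and $Q$. Nor do we know whether Theorem~\ref{T1} holds for convolution powers; by Theorem~\ref{T2}, no moment of order below two can suffice there.

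\end{document}
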